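# Monotone rearrangement gives the narrowest joint confidence bands among all monotone corrections of a local linear estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth estimate of a monotone trend can be made monotone in many ways without increasing its uniform error. We ask which way leads to the narrowest simultaneous confidence bands (SCBs) of constant width. We consider $p$ strictly increasing trends observed at $n$ time points, with locally stationary, non-Gaussian and cross-sectionally dependent errors. For a local linear estimator with a unimodal kernel, we prove that monotone rearrangement is optimal to first order. It matches an oracle that selects the correction with knowledge of the true trends. The optimal width is given by an explicit convex problem and has a sharp transition when $\log(p/h)$ is of order $nh^3$, where $h$ is the bandwidth. Below the transition, no correction narrows the bands to first order. At any fixed distance above it, the rearranged bands are strictly narrower than both the unconstrained and the isotonized bands. The width formula and the transition also hold for the jackknife estimator. The width can be estimated without estimating any covariance matrix.

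## 1 Introduction

Monotone trends are often observed at many sites at once, as with temperature records from a network of weather stations. A common approach is to smooth each series and then make the fitted curve monotone, either by isotonic projection (Mammen, 1991) or by rearrangement (Dette, Neumeyer and Pilz, 2006).

Luo and Wu (2023) constructed joint SCBs around rearranged estimators for high-dimensional nonstationary series. In their simulations, these bands are mostly narrower than the unconstrained ones. Their theory does not account for this gain, because it requires the stochastic error to be of smaller order than the bandwidth. Their Section B.2.3 raises the problem of minimal width when the band may be improved by monotonization.

In this paper we study the constant-width version of that problem. *When does monotonization narrow a joint band, by how much, and which monotonization narrows it most?*

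The closest earlier work is Chernozhukov, Fernández-Val and Galichon (2009). They showed that rearrangement, isotonization and their mixtures never increase the error. They also pointed out that no such procedure is best for every target and every initial estimate. We show that one of them is nevertheless asymptotically best for the maximum deviation of a kernel estimator from strictly increasing trends. Table 1 compares our results with the literature.

**Table 1.** Comparison with previous work

| This paper | Previous work | Literature |
|---|---|---|
| First-order size of the gain, with a sharp threshold | No loss from monotonization, or asymptotic equivalence to the initial estimator | Mammen (1991), Dette et al. (2006), Chernozhukov et al. (2009), Westling et al. (2020) |
| Rearrangement is optimal among all corrections | No ranking for arbitrary targets and initial estimates | Chernozhukov et al. (2009) |
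| Maximum deviation on both sides of the threshold, with $\log p=O(n^{1/20})$ | Maximum deviation below the threshold; pointwise limits at $nh^3\asymp1$; flat targets | Luo and Wu (2023), Anevski and Fougères (2019), Dette, Kroll and Volgushev (2026) |

Our notion of optimality compares corrections of a given estimator. It differs from the minimax theory of shape-restricted bands in Dümbgen (2003).

The proof has a probabilistic part and a deterministic part. The first shows that the local shapes of the estimation errors fill a ball in a reproducing kernel Hilbert space. This is a quantitative version, for dependent panels, of a phenomenon known from Révész (1979) and Goodman (1988). The second part finds the worst shape in this ball for each correction. It uses a duality with minimum-energy measures, of the kind used for high Gaussian minima by Adler, Moldavskaya and Samorodnitsky (2014). For rearrangement we close the gaps in a level set, an idea borrowed from the contraction principle for capacities (Landkof, 1972).

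Section 2 fixes notation. Section 3 describes all monotone corrections and solves the deterministic problem. Section 4 gives the results on joint SCBs, and Section 5 discusses what remains open. All proofs are in Appendix A.

## 2 Notation

We write $|A|$ for Lebesgue measure and $\|\cdot\|_q$ for the $L^q$ norm of a function or random variable. Vector norms are $|\cdot|_2$ and $|\cdot|_\infty$, and $*$ denotes convolution. The relations $a_n\lesssim b_n$, $a_n\asymp b_n$ and $a_n\sim b_n$ have their usual meanings. The constant $C$ may change from line to line and does not depend on $n$ or $p$. "W.h.p." means with probability tending to one. Throughout,
$$t_i=i/n,\qquad L=\log(np),\qquad \tau=(nh)^{-1/2}.$$

## 3 Monotone corrections and their width functions

We observe
$$y_{i,k}=m_k(t_i)+e_{i,k},\qquad i=1,\dots,n,\quad k=1,\dots,p,$$
with increasing trends $m_k$. Let $\hat m_{k,h}$ be the local linear estimator on $[0,1]$ with kernel $K_r$ and bandwidth $h$. The initial estimator, or *pilot*, $\tilde m_k$ is one of the following:

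- $\hat m_{k,h}$ itself, in which case we put $K=K_r$;
- the jackknife estimator $2\hat m_{k,h/\sqrt2}-\hat m_{k,h}$ used by Luo and Wu, in which case $K(x)=2\sqrt2K_r(\sqrt2x)-K_r(x)$.

**(C1)** *$K_r$ is a symmetric Lipschitz density on $\mathbb R$ vanishing outside $[-1,1]$, and $|\int K(x)e^{i\omega x}dx|\le1$ for all $\omega$.*

The last condition is automatic when $K=K_r$. It also holds for the jackknifed Epanechnikov kernel (Lemma A.5).

**Definition 3.1.** Let $f$ be continuous on $[0,1]$. A nondecreasing function $g$ is a *monotone correction* of $f$ if $\sup|g-m|\le\sup|f-m|$ for every continuous nondecreasing $m$.

Equivalently, for every $q$, each such $m$ covered by the band $f\pm q$ is also covered by $g\pm q$.

**Proposition 3.1.** *A nondecreasing $g$ is a monotone correction of $f$ if and only if $\underline f\le g\le\overline f$, where $\underline f(t)=\min_{s\ge t}f(s)$ and $\overline f(t)=\max_{s\le t}f(s)$.*

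These envelopes are classical in uniform isotone approximation (Ubhaya, 1974). By the proposition, every order-preserving monotonization that fixes nondecreasing functions is a correction. We compare four centers for a band:

- the unconstrained estimator $\hat m_k^{\rm un}=\tilde m_k$;
- the rearrangement $\hat m_k^{\rm re}(t)=\inf\{y:|\{\tilde m_k\le y\}|\ge t\}$;
- the $L^2$ isotonic projection $\hat m_k^{\rm iso}$ of $\tilde m_k$;
- the oracle $\hat m_k^{\rm or}$, the pointwise median of $m_k$ and the two envelopes of $\tilde m_k$.

At every point, the oracle is at least as close to $m_k$ as any other correction.

To describe these estimators locally, let $f$ be continuous on a compact interval around $0$, or on $\mathbb R$ with $f(s)-as$ bounded for some $a>0$. Put
$$\Lambda^{\rm un}f=f(0),\qquad \Lambda^{\rm or}f=\inf_{s\ge0}f(s),\qquad \Lambda^{\rm iso}f=\sup_{l\le0}\inf_{r>0}\frac1{r-l}\int_l^rf,$$
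$$\Lambda^{\rm re}f=\inf\big\{y:\ |\{s>0:f(s)\le y\}|\ge|\{s<0:f(s)>y\}|\big\}.$$
The last three are the values at $0$ of the lower envelope, the isotonic projection and the rearrangement. Each functional is positively homogeneous, preserves order and commutes with adding constants. Hence each is 1-Lipschitz in the uniform norm.

Let $\kappa=\|K\|_2$, $\rho=K*K/\kappa^2$ and $\mathcal B=\{K*g/\kappa:\|g\|_2\le1\}$. For $\bullet\in\{{\rm un},{\rm re},{\rm iso},{\rm or}\}$ define the *width functions*
$$\Gamma^\bullet(w)=\sup_{z\in\mathcal B}\Lambda^\bullet\{s\mapsto s+wz(s)\},\qquad \Psi^\bullet(a,w)=a\,\Gamma^\bullet(w/a).$$
Every $z\in\mathcal B$ has $|z|\le1$, and $\rho\in\mathcal B$. So $\Gamma^{\rm un}(w)=w$, and both $\Gamma^{\rm re}(w)$ and $\Gamma^{\rm iso}(w)$ lie in $[\Gamma^{\rm or}(w),w]$.

Let $\mathcal P$ be the set of probability measures on $[0,\infty)$ with finite mean. Let $\mathcal U\subset\mathcal P$ consist of the mixtures of uniform laws on $[0,r]$, $r\ge0$, where $r=0$ gives the point mass $\delta_0$. Define
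$$\mathcal E(\nu)=\iint\rho(s-s')\,d\nu(s)\,d\nu(s'),\qquad J_w(\nu)=\int s\,d\nu(s)+w\sqrt{\mathcal E(\nu)},$$
$$c_K=\inf_{s>0}\frac{s}{1-\rho(s)}\in(0,2].$$
Some results use the following condition.

**(U)** *$\rho$ is nonincreasing on $[0,\infty)$.*

It holds for the local linear pilot with any unimodal $K_r$, because a convolution of symmetric unimodal densities is unimodal.

**Theorem 3.1.** *Suppose (C1) holds.*

(i) *$\Gamma^{\rm or}(w)=\min_{\mathcal P}J_w$ and $\Gamma^{\rm iso}(w)=\min_{\mathcal U}J_w$.*

(ii) *If $w\le c_K$, all four width functions equal $w$. If $w>c_K$, then $\Gamma^{\rm re}(w)<w$ and $\Gamma^{\rm or}(w)<\Gamma^{\rm iso}(w)$.*

(iii) *Under (U), $\Gamma^{\rm re}=\Gamma^{\rm or}$ on $[0,\infty)$. Without (U), this equality holds on $[0,w_K]$ for some $w_K>c_K$.*

(iv) *For $\bullet\in\{{\rm re},{\rm iso},{\rm or}\}$,*
$$(3w^2/\kappa^2)^{1/3}-1-\|K\|_1\le\Gamma^\bullet(w)\le(3w^2/\kappa^2)^{1/3}.$$

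**Remark 3.1.** The quantity $J_w(\nu)$ is the bias plus the largest noise of a one-sided moving average of the pilot with weights $\nu$. Under (U), rearrangement attains the best such trade-off without knowing the slope or the noise level.

For the Epanechnikov kernel, $\kappa^2=3/5$ and $\rho(s)=1-\frac54s^2+\frac58s^3-\frac1{32}s^5$ on $[0,2]$. The infimum defining $c_K$ is attained at the root $s\approx1.153$ of $s^3-10s+10=0$, which gives $c_K\approx1.502$.

## 4 Width of joint SCBs for high-dimensional monotone trends

### 4.1 Assumptions

Let $\varepsilon_i$ be i.i.d. random elements and $\Upsilon_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$. Following Wu (2005), let $\Upsilon_i'$ be $\Upsilon_i$ with $\varepsilon_0$ replaced by an independent copy. The errors are $e_{i,k}=G_k(t_i,\Upsilon_i)$ with $\mathbb EG_k(t,\Upsilon_0)=0$. Their long-run covariance matrix $\Sigma(t)$ has entries
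$$\Sigma_{kl}(t)=\sum_{j\in\mathbb Z}{\rm cov}\{G_k(t,\Upsilon_0),G_l(t,\Upsilon_j)\}.$$
The following conditions hold uniformly in $n$, $k$ and $t,t'\in[0,1]$.

**(A1)** *$m_k'$ and $m_k''$ are bounded, and $m_k''$ is Lipschitz.*

**(A2)** *$m_k'(t)\ge M>0$.*

**(B1)** *$\mathbb E\exp\{|G_k(t,\Upsilon_0)|/C\}\le2$.*

**(B2)** *$\|G_k(t,\Upsilon_j)-G_k(t,\Upsilon_j')\|_2\le C\chi^j$ for some $\chi\in(0,1)$ and all $j\ge0$.*

**(B3)** *$\|G_k(t,\Upsilon_0)-G_k(t',\Upsilon_0)\|_2\le C|t-t'|$.*

**(B4)** *The smallest eigenvalue of $\Sigma(t)$ is bounded away from zero.*

**(C2)** *$\liminf nh^3>0$ and $\log p=O(n^{1/20})$. Also, $nh^5=O(1)$ for the local linear pilot and $nh^7=O(1)$ for the jackknife pilot.*

The case $p=1$ is included. The largest eigenvalue of $\Sigma(t)$ may diverge, so strong common factors are allowed.

### 4.2 The width formula and optimality of rearrangement

Fix a compact interval $\mathcal T\subset(0,1)$ of positive length and a level $\alpha\in(0,1)$. Let
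$$D^\bullet=\max_{1\le k\le p}\sup_{t\in\mathcal T}|\hat m_k^\bullet(t)-m_k(t)|,$$
and let $q^\bullet$ be its $(1-\alpha)$-quantile. Thus $q^\bullet$ is the smallest deterministic half-width for which the bands $\hat m_k^\bullet\pm q^\bullet$ have joint coverage at least $1-\alpha$.

**Theorem 4.1.** *Suppose (A1)–(A2), (B1)–(B4) and (C1)–(C2) hold. For each of the four estimators, $D^\bullet/q^\bullet\to_p1$ and*
$$D^\bullet=\{1+o_p(1)\}\max_{1\le k\le p}\sup_{t\in\mathcal T}\Psi^\bullet\big(h\,m_k'(t),\,|\tilde m_k(t)-m_k(t)|\big).\tag{4.1}$$
*Moreover, $q^{\rm un}\asymp\sqrt{L/(nh)}$, while $q^{\rm re}$, $q^{\rm iso}$ and $q^{\rm or}$ are of exact order $\min\{\sqrt{L/(nh)},(L/n)^{1/3}\}$.*

Let $\underline a$ and $\overline a$ be the smallest and largest values of $m_k'(t)$ over $k\le p$ and $t\in\mathcal T$. The next theorem is our main result.

**Theorem 4.2.** *Suppose the conditions of Theorem 4.1 hold.*

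(i) *Under (U), $D^{\rm re}/D^{\rm or}\to_p1$. Consequently, for any random monotone corrections $\hat g_k$ of $\tilde m_k$, any random half-width $\hat q$ and any $\epsilon>0$,*
$$\mathbb P\Big\{\max_k\sup_{t\in\mathcal T}|\hat g_k(t)-m_k(t)|\le\hat q\le(1-\epsilon)q^{\rm re}\Big\}\to0.$$

(ii) *If $\limsup q^{\rm un}/(h\underline a)\le c_K$, then $q^{\rm or}\sim q^{\rm re}\sim q^{\rm iso}\sim q^{\rm un}$. If $\liminf q^{\rm un}/(h\overline a)>c_K$, then $\limsup q^{\rm re}/q^{\rm un}<1$.*

(iii) *Under (U), if $\liminf q^{\rm re}/(h\overline a)>c_K$ and $L=O(nh^3)$, then $\limsup q^{\rm re}/q^{\rm iso}<1$.*

The corrections in (i) may use all $p$ series, the law of the errors and even the true trends. For homogeneous panels the widths are explicit.

**Corollary 4.1.** *In addition to the conditions of Theorem 4.1, suppose that the functions $m_k'=m'$ and $\Sigma_{kk}=\sigma^2$ do not depend on $k$ or $n$, and that the eigenvalues of $\Sigma(t)$ are uniformly bounded. Then*
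$$q^\bullet\sim\max_{t\in\mathcal T}\Psi^\bullet\Big(h\,m'(t),\ \kappa\,\sigma(t)\sqrt{\tfrac{2\log(p/h)}{nh}}\Big).\tag{4.2}$$
*If also $\log(p/h)/(nh^3)\to\infty$, then*
$$q^{\rm re}\sim q^{\rm iso}\sim q^{\rm or}\sim\max_{t\in\mathcal T}\Big\{\frac{6\sigma^2(t)m'(t)\log(p/h)}{n}\Big\}^{1/3}.\tag{4.3}$$

**Remark 4.1.** Suppose $m'\equiv a$, $\sigma$ is constant and $\log(p/h)/(nh^3)\to\lambda\in(0,\infty)$. Then $q^\bullet/(ah)\to\Gamma^\bullet(\kappa\sigma\sqrt{2\lambda}/a)$, so the transition occurs exactly at
$$\lambda_*=\frac{c_K^2a^2}{2\kappa^2\sigma^2}.$$
For the Epanechnikov kernel, $\lambda_*\approx1.88\,a^2/\sigma^2$. If $\lambda\le\lambda_*$, even the oracle gains nothing to first order. If $\lambda>\lambda_*$ and (U) holds, rearrangement matches the oracle and isotonization does not.

For $p=1$, (4.3) becomes $\max_t\{2\sigma^2(t)m'(t)\log n/n\}^{1/3}$. This agrees with the constant found by Durot, Kulikov and Lopuhaä (2012) for unsmoothed Grenander-type estimators.

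**Remark 4.2.** The assumptions of Luo and Wu (2023) imply $L=o(nh^3)$, so their theory lies below the transition. In their simulations the two scales are comparable. For example, $n=500$, $p=27$ and $h=0.2$ give $nh^3=4$ and $\log(p/h)\approx4.9$.

Their rearrangement uses a finite grid and a second bandwidth $h_d$. It differs from $\hat m_k^{\rm re}$ by at most $h_d$ plus the oscillation of the pilot over a grid cell. Our results for $\hat m_k^{\rm re}$ therefore apply to it whenever this sum is $o_p(q^{\rm re})$. Above the transition, $h_d=o(h)$ and a sufficiently fine grid are enough.

**Remark 4.3.** The jackknife kernel does not satisfy (U). Theorem 4.1, Theorem 4.2(ii) and Corollary 4.1 do not need it. By Theorem 3.1 and (4.1), we always have $q^{\rm re}\le\{1+o(1)\}q^{\rm or}+Ch$. We also have $q^{\rm re}\sim q^{\rm or}$ if either $\limsup q^{\rm un}/(h\underline a)<w_K$ or $L/(nh^3)\to\infty$.

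### 4.3 Algorithm for a data-driven width

Formula (4.1) involves the unobserved errors of the pilot. A normalized third difference removes the trend and has the same extremes to first order.

> **Algorithm 1.** Joint SCBs with estimated first-order width
>
> **Step 1.** Compute $\tilde m_k$ and $\hat m_k^{\rm re}$ for $k=1,\dots,p$.
>
> **Step 2.** For $t\in\mathcal T$, compute
> $$\hat a_k(t)=\tfrac12n^{1/6}\,|\tilde m_k(t+n^{-1/6})-\tilde m_k(t-n^{-1/6})|,$$
> $$\hat\xi_k(t)=\{\tilde m_k(t+3h)-3\tilde m_k(t+h)+3\tilde m_k(t-h)-\tilde m_k(t-3h)\}/\sqrt{20}.$$
>
> **Step 3.** Put $\hat q=\max_k\sup_{t\in\mathcal T}\Psi^{\rm re}(h\hat a_k(t),|\hat\xi_k(t)|)$, with $\Psi^{\rm re}(0,\cdot)=0$.
>
> **Output.** The bands $\hat m_k^{\rm re}\pm(1+\epsilon)\hat q$.

Under (U), $\Gamma^{\rm re}$ is the value of a convex problem that depends only on the kernel, so it can be tabulated once.

**Proposition 4.1.** *Under the conditions of Theorem 4.1, $\hat q/q^{\rm re}\to_p1$. For every fixed $\epsilon>0$, the joint coverage of the bands in Algorithm 1 tends to one.*

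## 5 Discussion and future work

For strictly increasing trends and a unimodal kernel, rearrangement attains the smallest first-order band width available from any monotone correction. Monotonization begins to help when the unconstrained half-width exceeds $c_K$ times the rise of the trend over one bandwidth.

Several questions remain open. For the jackknife pilot, we have not proved $\Gamma^{\rm re}=\Gamma^{\rm or}$ at intermediate values of $w$. Our results are of first order, with remainders that may vanish slowly, and we make no claim about finite-sample accuracy. In particular, Algorithm 1 is conservative. Calibration to an exact level above the transition would require the fluctuations of $D^{\rm re}$. Finally, our assumptions exclude flat pieces, the endpoints of $[0,1]$ and abrupt changes in the noise.

## A Proofs

### A.1 Proofs of main results

We use two lemmas, proved in Sections A.2 and A.3. Since $K$ is Lipschitz with compact support, $\rho'$ is bounded, odd and Lipschitz. Put $\beta=\max_{s\ge0}\rho'(s)\ge0$, so that (U) means $\beta=0$.

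**Lemma A.1.** *Suppose (C1) holds.*

(a) *If $\nu\in\mathcal P$ and $w\beta\,\nu((0,\infty))\le\sqrt{\mathcal E(\nu)}$, then $\Gamma^{\rm re}(w)\le J_w(\nu)$.*

(b) *$\Gamma^{\rm re}(w)\le(3w^2/\kappa^2)^{1/3}$.*

Write $\xi_k=\tilde m_k-m_k$, $S=L^{1/2}\log L$ and $r_n=\tau L^{3/10}$. Fix a compact interval $\mathcal T'\subset(0,1)$ containing $\mathcal T$ in its interior.

**Lemma A.2.** *Under the conditions of Theorem 4.1, there is a deterministic partition of $\{1,\dots,p\}\times\mathcal T$ into finitely many classes $c$, with deterministic numbers $a_c\ge M$ and $\omega_c\ge0$, such that $|m_k'(t)-a_c|\le C/L$ on $c$ and $\max_c\omega_c\asymp\tau\sqrt L$. With $\omega_c^+=\omega_c+\kappa\tau L^{2/5}$, the following hold.*

(a) *W.h.p., $\max_k\sup_{[0,1]}|\xi_k|\le C(\tau\sqrt L+h^2)$ and $\max_k\sup_{\mathcal T'}|\xi_k|\le C\tau\sqrt L$.*

(b) *W.h.p., for every $c$ and $(k,t)\in c$ there is $z\in\mathcal B$ with $\sup_{|s|\le S}|\xi_k(t+hs)-\omega_c^+z(s)|\le r_n$.*

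(c) *For any deterministic sequences $c=c_n$ and $z=z_n\in\mathcal B$, w.h.p. some $(k,t)\in c$ satisfies $\sup_{|s|\le S}|\xi_k(t+hs)-\omega_cz(s)|\le r_n$.*

(d) *If the eigenvalues of $\Sigma(t)$ are bounded and $\sigma_-^2\le\Sigma_{kk}(t)\le\sigma_+^2$ on $\mathcal T$, then*
$$\sigma_--o(1)\le\frac{\max_c\omega_c}{\kappa\tau\sqrt{2\log(p/h)}}\le\sigma_++o(1).$$

#### A.1.1 Proof of Proposition 3.1

Let $m$ be nondecreasing and $q=\sup|f-m|$. Then $m-q\le\underline f\le\overline f\le m+q$, which proves sufficiency.

For necessity, take $q=\sup(f-\underline f)$ and $m=\underline f+q$. Then $\sup|f-m|\le q$, so any correction satisfies $g\ge m-q=\underline f$. The bound $g\le\overline f$ is symmetric. ∎

#### A.1.2 Proof of Theorem 3.1

Assume $w>0$, the case $w=0$ being trivial. For any probability measure $\nu$ on $\mathbb R$, the Cauchy–Schwarz inequality gives
$$\max_{z\in\mathcal B}\int z\,d\nu=\|K*\nu\|_2/\kappa=\sqrt{\mathcal E(\nu)}>0.\tag{A.1}$$
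The maximum is attained at $z_\nu=\rho*\nu/\sqrt{\mathcal E(\nu)}$.

*Part (i).* A minimizing sequence for $J_w$ has bounded means and is therefore tight. In $\mathcal U$, the same holds for the mixing laws. Since $J_w$ is weakly lower semicontinuous, both minima are attained.

Let $\nu$ minimize $J_w$ over $\mathcal P$ or over $\mathcal U$. Differentiating along the segment towards any $\nu'$ in the same class gives
$$\int(s+wz_\nu)\,d\nu'\ge\int(s+wz_\nu)\,d\nu=J_w(\nu).\tag{A.2}$$
For $\mathcal P$, taking point masses shows that
$$s+wz_\nu(s)\ge J_w(\nu)\ \text{ for } s\ge0,\quad\text{with equality on }{\rm supp}\,\nu.\tag{A.3}$$
Hence $\Gamma^{\rm or}(w)\ge J_w(\nu)$. The reverse inequality follows from (A.1).

For $\mathcal U$, (A.2) says that every average of $s+wz_\nu$ over an interval $[0,r]$ is at least $J_w(\nu)$. Hence $\Gamma^{\rm iso}(w)\ge J_w(\nu)$.

Conversely, let $f(s)=s+wz(s)$ with $z\in\mathcal B$. Then $\Lambda^{\rm iso}f$ is the slope at $0$ of the greatest convex minorant of a primitive of $f$. Let $l$ be the last point of $(-\infty,0]$ where the two touch. The slope at $l$ is also $\Lambda^{\rm iso}f$, so every average of $f$ over an interval $[l,r]$ is at least $\Lambda^{\rm iso}f$. Therefore $\Lambda^{\rm iso}f\le\int f(l+s)\,d\nu(s)\le J_w(\nu)$, by (A.1).

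*Part (ii).* If $w\le c_K$, then $s+w\rho(s)\ge w$ for all $s\ge0$. Thus $\Gamma^{\rm or}(w)=w$, and all four functions agree.

If $w>c_K$, choose $s_0>0$ with $s_0<w\{1-\rho(s_0)\}$. For $\nu=(1-\epsilon)\delta_0+\epsilon\delta_{s_0}$,
$$J_w(\nu)=w+\epsilon\big[s_0-w\{1-\rho(s_0)\}\big]+O(\epsilon^2).$$
For small $\epsilon$ this is below $w$, and Lemma A.1(a) applies. Hence $\Gamma^{\rm or}(w)\le\Gamma^{\rm re}(w)<w$.

Suppose that $\Gamma^{\rm iso}(w)=\Gamma^{\rm or}(w)$. Then some $\nu\in\mathcal U$ minimizes $J_w$ over $\mathcal P$. It is not $\delta_0$, so its support is a nondegenerate interval. By (A.3), $z_\nu'=-1/w$ on this interval, including its endpoints. But $\rho'$ is odd, so $\int z_\nu'\,d\nu=0$. This is a contradiction.

*Part (iii).* Let $\nu_w$ minimize $J_w$ over $\mathcal P$. It suffices to check the condition of Lemma A.1(a) for $\nu_w$. Under (U) it is automatic.

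For a general kernel, note that every $\nu\in\mathcal P$ satisfies
$$J_{c_K}(\nu)\ge\int(s+c_K\rho)\,d\nu\ge c_K.$$
Equality in the first step forces $K*\nu$ to be a multiple of $K$. Comparing integrals and first moments then gives $\nu=\delta_0$. By tightness and lower semicontinuity, $\nu_w\to\delta_0$ weakly as $w\downarrow c_K$.

It follows that $\mathcal E(\nu_w)\to1$ and $z_{\nu_w}'\to\rho'$ uniformly. Since $\rho'(0)=0$, there is $s_1>0$ such that $s+wz_{\nu_w}(s)$ is strictly increasing on $[0,s_1]$ for all $w$ near $c_K$. By (A.3), $\nu_w((0,\infty))=\nu_w((s_1,\infty))\to0$. The condition thus holds for $w$ near $c_K$.

*Part (iv).* Put $u=(3w^2/\kappa^2)^{1/3}$ and $g(s)=(u-1-s)_+\mathbf 1\{s\ge-1\}$. Then $\|g\|_2=w/\kappa$, so $K*g\in w\mathcal B$. Since $g$ is 1-Lipschitz on $[-1,\infty)$, we have $s+K*g(s)\ge u-1-\|K\|_1$ for $s\ge0$. This proves the lower bound.

For the upper bound, let $\nu\in\mathcal U$ have density $2(u-s)/u^2$ on $[0,u]$. By (C1) and Plancherel's theorem, $\|K*\nu\|_2\le2/\sqrt{3u}$. Hence $J_w(\nu)\le u/3+2u/3=u$. This covers $\Gamma^{\rm or}$ and $\Gamma^{\rm iso}$, and Lemma A.1(b) covers $\Gamma^{\rm re}$. ∎

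#### A.1.3 Proof of Theorem 4.1

Put $Q^\bullet=\max_c\Psi^\bullet(ha_c,\omega_c)$. We show that $D^\bullet$ and the maximum in (4.1) both equal $\{1+o_p(1)\}Q^\bullet$. Since $Q^\bullet$ is deterministic, this also gives $q^\bullet\sim Q^\bullet$.

*Step 1: stability of $Q^\bullet$.* Let $\bullet\ne{\rm un}$. The function $\Gamma^\bullet$ is nondecreasing and 1-Lipschitz. By Theorem 3.1, $\Gamma^\bullet(x)/\min(x,x^{2/3})$ is positive and continuous, with positive finite limits at $0$ and $\infty$. Therefore
$$\Psi^\bullet(a,w)\asymp\min(w,a^{1/3}w^{2/3}),$$
and, uniformly in $a,w>0$,
$$\Psi^\bullet(a',w')/\Psi^\bullet(a,w)\to1\quad\text{as }a'/a\to1,\ w'/w\to1.\tag{A.4}$$
Relation (A.4) is trivial for $\bullet={\rm un}$. The stated orders now hold for $Q^\bullet$. Since $\tau\lesssim h$, they give $Q^\bullet\gtrsim\tau L^{1/3}$, so $r_n=o(Q^\bullet)$.

Suppose we change each $a_c$ by $o(1)$ and each $\omega_c$ by $o(\tau\sqrt L)$, uniformly in $c$. Classes with $\omega_c\le\epsilon\tau\sqrt L$ contribute at most $C\epsilon^{2/3}Q^\bullet$, both before and after the change. For the other classes, (A.4) applies. Thus $Q^\bullet$ changes by a factor $1+o(1)$. The same argument shows that a maximizing class has $\omega_c\asymp\tau\sqrt L$.

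*Step 2: localization.* Work on the event in Lemma A.2(a). Choose $b_n=C\tau\sqrt L$ to bound every $\omega_c^+$ and every $\sup_{\mathcal T'}|\xi_k|$. Put $S_0=3b_n/(Mh)$, so that $S_0\le S$ for large $n$.

Suppose $(k,t)\in c$, $0\le w\le b_n$, $z\in\mathcal B$ and $\sup_{|s|\le S}|\xi_k(t+hs)-wz(s)|\le r_n$. Define
$$f(s)=\tilde m_k(t+hs)-m_k(t),\qquad f_0(s)=ha_cs+wz(s).$$
Both functions are at least $-b_n$ for $s\ge0$ and at least $2b_n$ for $s\ge S_0$. The reflected bounds hold on the left. For $t+hs\notin\mathcal T'$, these bounds follow from (A2) and the first bound in Lemma A.2(a). In particular, each $\Lambda^\bullet$ takes a value in $[-b_n,b_n]$ at $f$, at $f_0$, and at their restrictions to $[-S_0,S_0]$.

For $|y|<2b_n$, the statement $\Lambda^\bullet f\le y$ involves only this restriction. That is immediate from the definitions except for $\Lambda^{\rm iso}$. In that case the statement says that $x\mapsto\int_0^x(f-y)$ has a minimizer in $[0,\infty)$, and all minimizers lie in $[-S_0,S_0]$. The same reasoning applies to $f_0$. So restriction changes neither $\Lambda^\bullet f$ nor $\Lambda^\bullet f_0$.

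On $[-S_0,S_0]$, Taylor's formula gives $|f-f_0|\le r_n+C(b_n/L+b_n^2)\le2r_n$. Hence
$$|\Lambda^\bullet f-\Lambda^\bullet f_0|\le2r_n.\tag{A.5}$$

*Step 3: the maximum deviation.* For all four estimators, $\{\hat m_k^\bullet(t)-m_k(t)\}_+=(\Lambda^\bullet f)_+$. The downward error is obtained by replacing $f$ with $-f(-\,\cdot)$, and this reflection preserves $\mathcal B$. By Lemma A.2(b), (A.5) and Step 1, w.h.p.
$$D^\bullet\le\max_c\Psi^\bullet(ha_c,\omega_c^+)+2r_n=\{1+o(1)\}Q^\bullet.$$
Now choose a class attaining $Q^\bullet$, and $z\in\mathcal B$ with $\Lambda^\bullet(ha_cs+\omega_cz)\ge Q^\bullet-r_n$. Lemma A.2(c) and (A.5) give $D^\bullet\ge Q^\bullet-3r_n$ w.h.p.

*Step 4: the maximum in (4.1).* By Lemma A.2(b), w.h.p. $|\xi_k(t)|\le\omega_c^++r_n$ on every class $c$. By Lemma A.2(c) with $z=\rho$, w.h.p. a given maximizing class contains a point with $\xi_k(t)\ge\omega_c-r_n$. Step 1 completes the proof. ∎

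#### A.1.4 Proof of Theorem 4.2

The first assertion of (i) follows from (4.1) and Theorem 3.1(iii). The second follows because every family of corrections has maximum deviation at least $D^{\rm or}$.

For the other parts, write $x_k(t)=|\xi_k(t)|/\{hm_k'(t)\}$. Under the first condition of (ii), $x_k(t)\le c_K+o_p(1)$ at a point attaining $D^{\rm un}$. There $\Gamma^{\rm or}(x_k(t))/x_k(t)\to_p1$, and (4.1) gives the equivalences.

Under the second condition, there is $\eta>0$ such that, for large $n$, $|\xi_k(t)|\ge(1-\eta)q^{\rm un}$ implies $x_k(t)\ge c_K+\eta$. By Theorem 3.1(ii), (iv) and continuity, $\sup_{x\ge c_K+\eta}\Gamma^{\rm re}(x)/x<1$. All remaining points contribute at most $(1-\eta)q^{\rm un}$ to (4.1). This proves (ii).

For (iii), take a point attaining the maximum in (4.1) for the rearrangement. Since $\Gamma^{\rm re}(x)\le x$, w.h.p. $x_k(t)$ lies in a fixed compact subset of $(c_K,\infty)$. On that set, $\Gamma^{\rm iso}/\Gamma^{\rm re}$ is continuous and greater than one. Applying (4.1) to the isotonic projection finishes the proof. ∎

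#### A.1.5 Proofs of Corollary 4.1 and Proposition 4.1

By (B2) and (B3), $\sigma$ is continuous. Split $\mathcal T$ into finitely many intervals on which $\sigma$ and $m'$ vary by at most $\epsilon$. Apply Lemma A.2(d) and the relation $D^{\rm un}=\{1+o_p(1)\}\max_c\omega_c$ with each interval in place of $\mathcal T$. Insert the resulting bounds in (4.1), use (A.4), and let $\epsilon\downarrow0$. This gives (4.2). Theorem 3.1(iv) then gives (4.3).

For Proposition 4.1, Lemma A.2(a) gives $\max_k\sup_{\mathcal T}|\hat a_k-m_k'|=o_p(1)$, since $n^{1/6}\tau\sqrt L\to0$. By (A1), the trend contributes $O(h^3)=O(\tau)$ to $\hat\xi_k$. Translates of $K$ by distinct multiples of $2$ are orthogonal, so
$$\max_{z\in\mathcal B}|z(3)-3z(1)+3z(-1)-z(-3)|=\sqrt{20}.$$
Step 4 of Section A.1.3 therefore applies to $\hat\xi_k$, with $Cr_n$ in place of $r_n$ and a maximizer of this expression in place of $\rho$. Hence $\hat q/Q^{\rm re}\to_p1$. Since also $D^{\rm re}/Q^{\rm re}\to_p1$, both assertions follow. ∎

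### A.2 Proof of the lemma on monotone rearrangement

*Proof of Lemma A.1.* Fix $z\in\mathcal B$. Put $f(s)=s+wz(s)$, $u=\Lambda^{\rm re}f$ and $A=\{f\ge u\}$. The set $A$ is closed, bounded below and contains a half-line. Letting $y\uparrow u$ in the definition of $\Lambda^{\rm re}$ gives
$$|(0,\infty)\setminus A|\le|(-\infty,0)\cap A|.\tag{A.6}$$

Define $\phi(x)=x+|(x,\infty)\setminus A|$, the map that closes the gaps of $A$. It is Lipschitz with $\phi'=\mathbf 1_A$ almost everywhere, and $\phi(x)\ge x$. By (A.6), it equals a nonpositive constant near $-\infty$. Hence $T(s)=\max\{x:\phi(x)=s\}$ exists for every $s\ge0$. Since $\phi$ is locally constant off $A$,
$$T(s)\in A,\qquad T(s)\le s,\qquad T(s')-T(s)\ge s'-s\quad(s'>s).$$
Thus $v(s)=s-T(s)$ is nonnegative and nonincreasing.

Let $\nu_T$ be the image of $\nu$ under $T$. Because $f\ge u$ on $A$, (A.1) gives
$$u\le\int f\,d\nu_T\le\int s\,d\nu-\int v\,d\nu+w\sqrt{\mathcal E(\nu_T)}.$$
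By the definition of $\beta$,
$$\begin{aligned}\mathcal E(\nu_T)-\mathcal E(\nu)&=2\iint_{s<s'}\big\{\rho(s'-s+v(s)-v(s'))-\rho(s'-s)\big\}\,d\nu(s)\,d\nu(s')\\&\le2\beta\,\nu((0,\infty))\int v\,d\nu.\end{aligned}$$
Concavity of the square root now yields
$$u\le J_w(\nu)-\Big\{1-\frac{w\beta\,\nu((0,\infty))}{\sqrt{\mathcal E(\nu)}}\Big\}\int v\,d\nu,$$
which proves (a).

For (b), assume $u>0$. The map $T$ sends Lebesgue measure on $[0,\infty)$ to Lebesgue measure on $A\cap[T(0),\infty)$. Also $wz(T(s))\ge u-T(s)\ge u-s$. Therefore, by (C1),
$$\frac{u^3}3=\int_0^u(u-s)^2ds\le w^2\|z\|_2^2\le\frac{w^2}{\kappa^2}.\qquad∎$$

### A.3 Proof of the lemma on local shapes of the errors

*Proof of Lemma A.2.* Condition (C2) gives $nh\gtrsim n^{2/3}$, $h\lesssim n^{-1/7}$ and $L\lesssim n^{1/20}$. Hence
$$\tau\lesssim h,\qquad \tau^2L^{53/4}\to0,\qquad hL^{5/2}\log L\to0,\qquad \log\frac p{hS}\sim\log\frac ph\asymp L.\tag{A.7}$$

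*Step 1: truncation.* Let $\ell=\lceil C_0L\rceil$ with $C_0$ large. Clip $e_{i,k}$ to $[-\ell,\ell]$, take the conditional expectation given $\varepsilon_{i-\ell},\dots,\varepsilon_i$, and center. Call the result $\bar e_{i,k}$. These variables are bounded by $2\ell$, and the vectors $(\bar e_{i,k})_{k\le p}$ are $\ell$-dependent in $i$.

By (B1) and (B2), $\|e_{i,k}-\bar e_{i,k}\|_2\le(np)^{-10}$. Hence w.h.p. $\max_{i,k}|e_{i,k}-\bar e_{i,k}|\le n^{-2}$. The martingale decomposition and (B2) also give
$$|{\rm cov}\{G_k(t,\Upsilon_i),G_l(t',\Upsilon_{i'})\}|\le C\chi^{|i-i'|}.\tag{A.8}$$
In particular, ${\rm var}(\sum_iw_i\bar e_{i,k})\le C|w|_2^2$ for deterministic weights $w$.

Split the indices into consecutive groups of length $\ell$, and apply Bernstein's inequality to the odd and even groups separately. For any deterministic family of $e^{O(L)}$ pairs $(k,w)$, w.h.p. and simultaneously over the family,
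$$\Big|\sum_iw_i\bar e_{i,k}\Big|\le C\big(|w|_2\sqrt L+|w|_\infty L^3\big).\tag{A.9}$$
The weights used below are Lipschitz in $t$, with constants polynomial in $n$. A polynomially fine grid therefore extends the resulting bounds to all $t$.

The weights $W_i(t)$ of the pilot are $O(\tau^2)$ and vanish for $|t_i-t|>h$. On $\mathcal T'$, Riemann approximation of the local design moments gives
$$W_i(t)=\tau^2K\{(t_i-t)/h\}+O(\tau^4).$$
The bias is $O(h^2)$ on $[0,1]$. For the jackknife it is $O(h^3+h^2\tau^2)$ on $\mathcal T'$. By (C2), both pilots have bias $O(\tau)$ on $\mathcal T'$. Now (A.9) proves (a).

*Step 2: independent cell sums.* Divide the indices into blocks of length $\ell^2$ and discard the last $\ell$ indices of each block. The retained parts of different blocks are independent.

Group consecutive blocks into cells of $N_0$ indices, where $N_0$ is the smallest multiple of $\ell^2$ above $nhL^{-1/4}$. Put $\Delta=N_0/(nh)\sim L^{-1/4}$. Let $Y_{j,k}$ be $N_0^{-1/2}$ times the sum of the retained $\bar e_{i,k}$ in cell $j$. Define
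$$g_k=\Delta^{-1/2}\sum_jY_{j,k}\mathbf 1_{((j-1)\Delta,\,j\Delta]},\qquad \zeta_k(t)=\tau\,(K*g_k)(t/h).$$

For $t\in\mathcal T'$, the weight of a retained index in $\zeta_k(t)$ differs from $W_i(t)$ by $O(\tau^2\Delta)$. Only $O(nh)$ indices have nonzero weight, and a fraction $O(1/\ell)$ of them is discarded. The weights of $\zeta_k'(t)$ are $O(\tau^2/h)$. So (A.9) gives, w.h.p.,
$$\max_k\sup_{\mathcal T'}|\xi_k-\zeta_k|\le C\tau L^{1/4},\qquad \max_k\sup_{\mathcal T'}|\zeta_k'|\le C\tau\sqrt L/h.$$

Put $d=\lceil(S+2)/\Delta\rceil$. Let $V\subset L^2(\mathbb R)$ be the $2d$-dimensional space of step functions on the cells of $(-d\Delta,d\Delta]$. For each grid point $t^{(j)}=jh\Delta\in\mathcal T$, let $X_{j,k}\in V$ be the restriction of $g_k(j\Delta+\cdot)$ to this window. Assign each $t\in\mathcal T$ to a nearest such grid point. The two bounds above imply that w.h.p., for all $k$ and $t\in\mathcal T$,
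$$\sup_{|s|\le S}|\xi_k(t+hs)-\tau K*X_{j,k}(s)|\le C\tau L^{1/4}.\tag{A.10}$$

*Step 3: the classes.* Put two pairs $(k,j)$ in the same class if they share both $j$ modulo $2d$ and the integer $\lfloor L\{m_k'(t^{(j)})-M\}\rfloor$. Let $a_c$ be $M$ plus $1/L$ times this integer. A pair $(k,t)$ inherits the class of its grid point. There are $O(L^2)$ classes, and $|m_k'(t)-a_c|\le C/L$ on each. Within a class, different values of $j$ have disjoint windows.

Let $Z_j\sim N_p(0,\Sigma(t^{(j)}))$ be independent, and define
$$\mu_c=\mathbb E\max_{(k,j)\in c}Z_{j,k},\qquad \omega_c=\kappa\tau\mu_c.$$
Each residue modulo $2d$ carries $N\asymp p/(hS)$ of the variables $Z_{j,k}$. Their variances are bounded above, and by (B4) their pairwise $L^2$ distances are bounded below. By the standard maximal inequality and Sudakov's inequality, their expected maximum is of order $\sqrt{\log N}\asymp\sqrt L$. By Gaussian concentration, it exceeds the largest $\mu_c$ for that residue by at most $C\sqrt{\log L}$. Hence $\max_c\omega_c\asymp\tau\sqrt L$.

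Under the conditions of (d), this expected maximum is at most $\sigma_+\sqrt{2\log N}$. Each variable has covariance above $\epsilon$ with at most $C/\epsilon^2$ others. We can therefore select at least $\epsilon^2N/C$ variables whose pairwise covariances are at most $\epsilon$. The Sudakov–Fernique inequality gives the lower bound $\{1-o(1)\}\sqrt{2(\sigma_-^2-\epsilon)\log N}$. Letting $\epsilon\downarrow0$ proves (d).

*Step 4: maxima of linear functionals.* Let $\Theta$ be a deterministic set of at most $e^H$ unit vectors in $V$, where $\log L\le H\le L$. We claim that w.h.p.
$$\max_{(k,j)\in c}\langle\theta,X_{j,k}\rangle\le\mu_c+C\sqrt H\quad\text{for all }c\text{ and all }\theta\in\Theta.\tag{A.11}$$
We also claim that, for any deterministic choice of one class $c$ and one unit vector $\theta$, w.h.p.
$$\max_{(k,j)\in c}\langle\theta,X_{j,k}\rangle\ge\mu_c-C\sqrt{\log L}.\tag{A.12}$$

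Consider a cell $j'$ in the window of $t^{(j)}$. Use (B3) at lags up to $\ell$, and (A.8) for longer lags and block edges. Together with (A.7), this gives
$${\rm cov}(Y_{j',k},Y_{j',l})=\Sigma_{kl}(t^{(j)})+O(\ell hS+1/\ell)=\Sigma_{kl}(t^{(j)})+O(1/L).$$
The cells are independent and $\|\theta\|_2=1$. So, for fixed $c$ and $\theta$, the covariance matrix of $(\langle\theta,X_{j,k}\rangle)_{(k,j)\in c}$ differs entrywise by $O(1/L)$ from that of $(Z_{j,k})_{(k,j)\in c}$.

Replace the whole family $(\langle\theta,X_{j,k}\rangle)_{\theta,j,k}$ by a centered Gaussian vector with the same covariance. By Lemma A.4, each class maximum then has mean $\mu_c+O(1)$. Gaussian concentration and a union bound prove (A.11) and (A.12) for this Gaussian vector.

The original family has $e^{O(L)}$ coordinates, with variances bounded above and below. It is a sum of independent block contributions whose coordinates are bounded by $2\ell^3/\sqrt{N_0}\lesssim\tau L^{25/8}$. The event (A.11) and the complement of (A.12) are rectangles. By Lemma A.3 and (A.7), their probabilities differ from the Gaussian ones by $O\{(\tau^2L^{53/4})^{1/6}\}=o(1)$. This proves both claims.

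*Step 5: proof of (b).* Let $\Theta$ be a $1/L$-net of the unit sphere of $V$. We may take $H=O(d\log L)=O(L^{3/4}\log^2L)$. By (A.11), w.h.p.
$$\|X_{j,k}\|_2\le\frac{\mu_c+C\sqrt H}{1-1/L}\le\mu_c+L^{2/5}\tag{A.13}$$
for all $c$ and $(k,j)\in c$. Hence $\tau K*X_{j,k}\in\omega_c^+\mathcal B$, and (A.10) gives (b).

*Step 6: proof of (c).* Write $z=K*g/\kappa$ with $\|g\|_2\le1$. Let $P$ be the orthogonal projection onto $V$, and put $K_s=K(s-\cdot)$. Change $Pg$ on the last cell of the window to obtain a unit vector $\theta$. For $|s|\le S$, $K_s$ vanishes on that cell. Therefore
$$|K*\theta(s)-\kappa z(s)|\le\|PK_s-K_s\|_2\le C\Delta.\tag{A.14}$$

For $s\in\Delta\mathbb Z\cap[-S,S]$, write $PK_s=\{K*\theta(s)\}\theta+\gamma_sv_s$. Here $v_s\in V$ is a unit vector orthogonal to $\theta$, and $|\gamma_s|\le\kappa$. Put $\epsilon=L^{-1/4}$. Let $\Theta$ consist of $\theta$ and all the vectors $(\theta\pm\epsilon v_s)/\sqrt{1+\epsilon^2}$, so that $H=O(\log L)$.

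Apply (A.11) and (A.12), and write $\eta=C\sqrt{\log L}$. W.h.p., some $X=X_{j,k}$ in the class $c$ satisfies $|\langle\theta,X\rangle-\mu_c|\le\eta$ and
$$\langle\theta,X\rangle+\epsilon|\langle v_s,X\rangle|\le(1+\epsilon^2)(\mu_c+\eta)$$
at every grid point $s$. Hence
$$|\langle v_s,X\rangle|\le2\eta/\epsilon+\epsilon(\mu_c+\eta)\le CL^{1/4}\sqrt{\log L}.$$
It follows that $|K*X(s)-\mu_cK*\theta(s)|\le CL^{1/4}\sqrt{\log L}$ on the grid. By (A.13), both functions are $C\sqrt L$-Lipschitz, so the bound extends to $[-S,S]$. Combining it with (A.10) and (A.14) gives
$$\sup_{|s|\le S}|\xi_k(t^{(j)}+hs)-\omega_cz(s)|\le C\tau L^{1/4}\sqrt{\log L}\le r_n$$
for large $n$. ∎

### A.4 Some auxiliary lemmas

**Lemma A.3** (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1). *Let $X$ be a sum of $N\ge4$ independent centered random vectors in $\mathbb R^P$, $P\ge3$, whose coordinates are bounded by $b$ in absolute value. Suppose the coordinates of $X$ have variances in $[1/C,C]$. Let $Z$ be centered Gaussian with the same covariance. Then*
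$$|\mathbb P(X\in R)-\mathbb P(Z\in R)|\le C'\{b^2\log^7(PN)\}^{1/6}$$
*for every rectangle $R$, where $C'$ depends only on $C$.*

This is their case (E.1), with $B_N$ a constant multiple of $b\sqrt N$.

**Lemma A.4** (Chatterjee, 2005). *Let $X$ and $Z$ be centered Gaussian vectors in $\mathbb R^P$, and let $\gamma=\max_{i,j}|\mathbb E(X_i-X_j)^2-\mathbb E(Z_i-Z_j)^2|$. Then $|\mathbb E\max_iX_i-\mathbb E\max_iZ_i|\le\sqrt{\gamma\log P}$.*

**Lemma A.5.** *The jackknifed Epanechnikov kernel satisfies (C1).*

*Proof.* In terms of spherical Bessel functions, the Fourier transform of $K_r$ is $F(\omega)=3j_1(\omega)/\omega$. That of $K$ is $2F(\omega/\sqrt2)-F(\omega)$. As a function of $\omega^2$, $F$ has second derivative $3j_3(\omega)/(4\omega^3)$. The first positive zeros of $j_1$ and $j_3$ exceed $4.4$ and $6.9$, respectively.

For $0\le\omega\le6$, convexity gives $2F(\omega/\sqrt2)-F(\omega)\le F(0)=1$. In the same range $F(\omega/\sqrt2)\ge0$, which gives the lower bound $-1$. For $\omega>6$, use $|F(x)|\le3\sqrt{1+x^2}/x^3<1/3$ for $x\ge4$. ∎
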